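# A CRITERION FOR IDENTIFICATION BY A RANDOM TEST SIGNAL UNDER ARBITRARILY CORRELATED NOISE

Claude

*Autonomous unpublished manuscript*

*A necessary and sufficient condition is obtained for consistent estimation of a finite-dimensional linear regression whose exogenous random regressors have any known law. The noise may be arbitrarily correlated and may depend on a prescribed, observed part of the test signal. One of its conditional moments, of arbitrarily slow prescribed growth, is assumed bounded. Either a single estimator is strongly consistent under all such noises, or one conditionally Gaussian noise defeats every estimator. For noise with bounded conditional second moments, the criterion extends to linear plants of known orders stabilized by a fixed linear controller. For stationary ergodic test signals independent of the noise, it is expressed through the spectrum.*

## 1. INTRODUCTION

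Classical identification theory describes the inputs that determine the unknown parameters when the noise has a known structure. With independent centered errors of bounded variance and nonrandom regressors, it suffices that the least eigenvalue of the information matrix tend to infinity [1]. For a linear plant, the input must have sufficiently many spectral points [2]. These conditions are insufficient for arbitrary noise, which can imitate the response to any bounded deterministic input. Recent work on experiment design in that situation therefore turns to identification with a prescribed nonzero accuracy [3].

In [4], consistency under noise with unknown correlation was obtained by feeding a measured random perturbation to the input. Regression with random inputs and arbitrary noise was studied further in [5, 6]. In [7, 8], independent random inputs were used to identify linear systems under adversarial disturbances. These papers give sufficient conditions that rest on independence properties of the test signal. They leave open which random signals permit identification, and how much the noise may know about the signal. I know of no earlier criterion answering these questions.

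Theorem 1 gives such a criterion for regression, with no independence, stationarity, or moment assumptions on the signal. Theorem 2 uses it to find the exact effect of the noise's observation delay for an integrated fading signal. Theorems 3 and 4 give the counterpart of persistent excitation for linear plants.

Several ideas come from earlier work. For independent identically distributed noise without moments, Shepp [9] showed that a deterministic shift is detectable whenever it is detectable in Gaussian white noise. Least favorable mixtures were used to study consistency in [10], and least favorable covariances are a standard device of robust estimation [11]. The factorization below is an adapted version of the one describing Schur multipliers, whose algebra property and connection with absolutely convergent Fourier series are classical [12]. Theorem 2 uses the dyadic decomposition and the Hilbert matrix familiar from the Menshov–Rademacher theory [13].

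## 2. THE BASIC RESULT

An unknown vector $\theta\in\mathbb R^d$ is to be found from the observations

$$y_t=\theta^Tx_t+v_t,\qquad t=1,2,\dots\tag{1}$$

Fix a continuous even function $\psi$, nondecreasing on $[0,\infty)$, such that $0\le\psi(v)\le 1+v^2$ and $\psi(v)\to\infty$ as $v\to\infty$. The following conditions are imposed.

1. The test signal $\omega=(\omega_1,\omega_2,\dots)$ is a sequence of finite-dimensional random vectors with a known law. The regressor $x_t$ is a continuous function of $\omega_1,\dots,\omega_t$. (A measurable regressor can simply be appended to $\omega_t$.) Put $\mathcal H_t=\sigma(\omega_1,\dots,\omega_t)$. An estimate at time $T$ is a function of $\omega_t,y_t$, $t\le T$.

2. An increasing sequence of σ-algebras $\mathcal G_t\subset\mathcal H_t$ is given. For each $t$, the conditional law of $(v_1,\dots,v_t)$ given $\omega$ is $\mathcal G_t$-measurable.

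3. For some unknown constant $C$, we have $E[\psi(v_t)\mid\omega]\le C$ almost surely (a.s.) for all $t$.

A noise satisfying conditions 2 and 3 is called *ψ-admissible*. When $\psi(v)=v^2$, it is called *square-admissible*.

The σ-algebra $\mathcal G_t$ describes what the noise knows about the test signal. If all $\mathcal G_t$ are trivial, the noise is independent of $\omega$; every bounded deterministic sequence is then allowed. If $\mathcal G_t=\mathcal H_{t-r}$, the noise sees the signal with delay $r$. The choice $\psi(v)=\ln(1+|v|)$ covers all noises with a bounded conditional moment of some positive order.

**Definition.** A scalar sequence $s_t=s_t(\omega)$ is *maskable* if

$$s_t=\langle a_t,\xi\rangle\quad\text{a.s.},\qquad \|a_t\|\le1,\qquad t=1,2,\dots,\tag{2}$$

where $a_t$ and $\xi$ take values in $\ell_2$, each $a_t$ is $\mathcal G_t$-measurable, and $\xi$ is a measurable function of $\omega$. A random vector $c=c(\omega)\in\mathbb R^d$ is a *hidden direction* if $c^Tx_t$ is maskable.

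**THEOREM 1.** *For model (1) under condition 1, with given $\mathcal G_t$ and $\psi$, the following assertions are equivalent.*

*(a) Every hidden direction equals zero a.s.*

*(b) There is one estimator that converges to $\theta$ with probability 1 for every $\theta$ and every ψ-admissible noise.*

*(c) There is one estimator, linear in the observations $y_t$ with coefficients depending on the test signal, that converges to $\theta$ with probability 1 for every $\theta$ and every square-admissible noise.*

*(d) For each square-admissible noise that is centered Gaussian conditionally on $\omega$, there is an estimator, allowed to depend on the law of that noise, that converges in probability to $\theta$ for every $\theta$.*

The proof is in the Appendix. Thus unknown correlation, bias, and heavy tails create no obstacle to consistency beyond that of a Gaussian noise with a known law. The proof of (b) establishes existence of the estimator and gives no rate. Assertions (b) and (c) cover uniformly bounded noise, but necessity of (a) is not claimed for that smaller class.

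Condition 2 cannot be weakened to literal uncorrelatedness. Let $x_t$ be scalar and bounded, and let $g$ be an independent standard normal variable. The noise $v_t=gx_t$ is uncorrelated with the signal, yet it replaces $\theta$ by $\theta+g$.

Random directions are needed in (a). Let $w_t$ be independent symmetric signs, $\kappa_t=\sum_{s\le t}2^{-s^2}w_s$, and $x_t=2^{t^2}w_t(-\kappa_{t-1},1)^T$. For each fixed $c\ne0$, the sequence $c^Tx_t$ is a.s. unbounded and hence not maskable. For $c=(1,\kappa_\infty)^T$, it equals $1+O(4^{-t})$, which is maskable by the following elementary rules.

Maskability is preserved by sums, delays, and multiplication by a function of $\omega$. An a.s. square-summable sequence is maskable, with the basis vectors as $a_t$. Representations $(a^j_t,\xi^j)$ valid on the sets $\Omega_j$, $j\ge1$, of a partition can be combined: take $a_t=\bigoplus_j2^{-j/2}a_t^j$, and on $\Omega_j$ place $2^{j/2}\xi^j$ in the $j$th summand. Applying this to truncations shows that every a.s. bounded $\mathcal G_t$-adapted sequence is maskable.

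## 3. EXAMPLES

Consider first a scalar signal bounded by a constant, and let $\mathcal G_t=\mathcal H_{t-r}$ with a fixed $r\ge1$. Here $\mathcal H_s$ is trivial for $s\le0$. Put $e_t=x_t-E[x_t\mid\mathcal G_t]$ and $\sigma_t^2=E[e_t^2\mid\mathcal G_t]$. We show that (a) is equivalent to

$$\sum_t\sigma_t^2=\infty\quad\text{a.s.}\tag{3}$$

Along each residue class modulo $r$, the $e_t$ are martingale differences. Let $\Sigma_t$ be the partial sums of $\sigma_t^2$ along that class. The series $\sum e_t^2/(1+\Sigma_t)^2$ has finite mean. Hence, on the event where (3) fails, $e_t$ is square-summable, and the indicator of this event is a hidden direction.

Conversely, suppose $cx_t=\langle a_t,\xi\rangle$. Along a class on which $\Sigma_T\to\infty$, martingale convergence and Kronecker's lemma give

$$\Sigma_T^{-1}\sum e_ta_t\to0,\qquad \Sigma_T^{-1}\sum e_tx_t\to1 .$$

Thus $c=0$ under (3).

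In particular, for a fading signal $x_t=\delta_tw_t$ with independent symmetric signs $w_t$, the criterion is $\sum\delta_t^2=\infty$. It is the same for noise independent of the signal, since square-summable sequences are always maskable.

The delay does matter once this signal has passed through an integrator. Let

$$x_t=\sum_{s\le t}\delta_sw_s,\qquad \omega_t=w_t,\qquad \mathcal G_t=\mathcal H_{t-r_t}.\tag{4}$$

**THEOREM 2.** *In (4), let $w_t$ be independent symmetric signs and let $\delta_t>0$ be nonincreasing. Let the integers $1\le r_t\le t$ be such that $r_t$ and $t-r_t$ are nondecreasing and $r_{2t}\le2r_t$. Then the assertions of Theorem 1 hold if and only if*

$$\sum_t\delta_t^2\ln^2(1+r_t)=\infty .\tag{5}$$

For example, take $\delta_t=t^{-1/2}\ln^{-\gamma}(t+1)$ with $\gamma\ge0$. Under a fixed delay, identification is possible exactly for $\gamma\le1/2$. Under independent noise ($r_t=t$), it is possible exactly for $\gamma\le3/2$. For $1/2<\gamma\le3/2$, the signal converges to a random constant and still determines $\theta$ under every independent admissible noise.

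## 4. IDENTIFICATION OF A LINEAR PLANT IN A CLOSED LOOP

Let $z$ denote the backward shift. Consider a scalar plant and a fixed known polynomial controller,

$$A(z)y_t=B(z)u_t+v_t,\qquad \alpha(z)u_t=\beta(z)y_t+w_t,\tag{6}$$

$$A(z)=1+A_1z+\dots+A_\ell z^\ell,\qquad B(z)=B_1z+\dots+B_mz^m,\qquad\alpha(0)=1 .$$

All signals vanish for $t\le0$, and the test perturbation $w_t$ is a component of $\omega_t$. The unknown vector $\tau=(A_1,\dots,A_\ell,B_1,\dots,B_m)$ has dimension $n=\ell+m$. The closed loop is *stable* if $\chi=A\alpha-B\beta$ has no zeros in $|z|\le1$.

For a second parameter $\tau'$, the coefficients of $z,\dots,z^n$ in

$$A'B-AB'=(A'-A)B-A(B'-B)$$

form the vector $M_\tau(\tau'-\tau)$, where $M_\tau$ is a Sylvester matrix. Let $\mathcal T$ be the open set on which $M_\tau$ is nonsingular. It contains all coprime pairs in which at least one polynomial has its full degree. Define hidden directions with respect to the regressors

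$$x_t=(w_{t-1},\dots,w_{t-n})^T.\tag{7}$$

**THEOREM 3.** *If (7) has no nonzero hidden direction, one estimator converges to $\tau$ with probability 1 for every $\tau\in\mathcal T$ and every square-admissible noise in (6). Stability is not required for this assertion.*

*Otherwise, let $\tau_0\in\mathcal T$ give a stable closed loop. Then no estimator is consistent in probability for all $\tau$ in a neighborhood of $\tau_0$ and all square-admissible conditionally Gaussian noises.*

The condition does not involve the controller. Controllers retuned from the observations are not covered.

For stationary signals the condition becomes explicit. Let $F$ be the measure on the unit circle defined by $Ew_tw_{t-k}=\int\zeta^kF(d\zeta)$ for the two-sided stationary sequence.

**THEOREM 4.** *Let $\omega_t=w_t$, $t\ge1$, be a strictly stationary ergodic sequence with finite second moment, and let all $\mathcal G_t$ be trivial. Then (7) has a nonzero hidden direction if and only if $F$ is purely atomic, with masses $F_j$ at points $\zeta_j$, and*

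$$\sum_j|p(\zeta_j)|\sqrt{F_j}<\infty\tag{8}$$

*for some nonzero real polynomial $p$ of degree less than $n$.*

Classical persistent excitation of order $n$ fails when such a polynomial annihilates the signal. Here identification already fails when the polynomial turns the signal into an absolutely convergent sum of harmonics.

Take $w_t=f(\vartheta t+\varphi)$, where $f$ is $2\pi$-periodic, $\vartheta/\pi$ is irrational, and the phase $\varphi$ is uniform. The numbers $\sqrt{F_j}$ are the moduli of the Fourier coefficients of $f$.

For a triangular wave they are summable. This signal is persistently exciting of every order in the classical sense, yet it cannot identify even one gain under all independent square-admissible noises.

For the square wave $f=\operatorname{sign}\cos$, they equal $2/(\pi|k|)$ for odd $k$. Equidistribution of $k\vartheta$ and partial summation show that (8) fails for every $p\ne0$. Under the same noises, this signal therefore identifies the plants in $\mathcal T$ for any given orders.

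## APPENDIX

Two standard results are used.

*Minimax theorem* [14]. Let $K$ be a compact convex subset of a Hausdorff topological vector space and let $\mathcal Z$ be convex. If a real function $L(Z,\pi)$ is convex in $Z$ and continuous and affine in $\pi$, then $\inf_{\mathcal Z}\max_KL=\max_K\inf_{\mathcal Z}L$.

*Gaussian shifts* [15]. If $g$ is a sequence of independent standard normal variables and $\xi\in\ell_2$, then $g$ and $g+\xi$ have equivalent laws.

Let $\mathcal A$ consist of the sequences admitting (2) with $\|\xi\|\le K$ a.s. for some constant $K$. Let $\|s\|_{\mathcal A}$ be the infimum of these constants. Sequences equal a.s. are identified.

**LEMMA 1.** *Under pointwise operations, $\mathcal A$ is a commutative Banach algebra, and $|s_t|\le\|s\|_{\mathcal A}$ a.s. Suppose $v$ satisfies condition 2, and a random variable $h$ and a Borel function $f$ satisfy $E[h^2\mid\omega]\le H^2$ and $E[f(v_t)^2\mid\omega]\le\varepsilon^2$ for all $t$. Then*

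$$\big\|\big(E[hf(v_t)\mid\omega]\big)_{t\ge1}\big\|_{\mathcal A}\le H\varepsilon .\tag{A.1}$$

**Proof.** Tensor products of representations give $\|ss'\|_{\mathcal A}\le\|s\|_{\mathcal A}\|s'\|_{\mathcal A}$. Suppose the sequences $s^j$ have representations with constants $K_j>0$ and $K=\sum K_j<\infty$. Then

$$a_t=\bigoplus_j\sqrt{K_j/K}\,a_t^j,\qquad \xi=\bigoplus_j\sqrt{K/K_j}\,\xi^j$$

represent $\sum s^j$ with constant $K$. This gives the triangle inequality and completeness.

For (A.1), apply Gram–Schmidt orthogonalization to $f(v_1),f(v_2),\dots$ in $L^2(P(\cdot\mid\omega))$, allowing zero vectors. We obtain $f(v_t)=\sum_{j\le t}a_{tj}e_j$. The row $a_t$ is a Borel function of the numbers $E[f(v_i)f(v_j)\mid\omega]$, $i,j\le t$. By condition 2 it is $\mathcal G_t$-measurable, and $\|a_t\|\le\varepsilon$. Set $\xi_j=E[he_j\mid\omega]$. Bessel's inequality gives $\|\xi\|\le H$, and $E[hf(v_t)\mid\omega]=\langle a_t,\xi\rangle$. ∎

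The next lemma applies to both (1) and (6). Write $\theta$ for the parameter in either model, and exhaust its domain by increasing compact sets $\Theta_k$. Let $\Pi_k$ be the set of joint laws of $(\omega,\theta,v)$ under which $\omega$ has its given law, $\theta\in\Theta_k$, and $v$ satisfies conditions 2 and 3 with $C=k$.

A *pair of explanations* consists of $(\theta,v)$ and $(\theta',v')$, defined together with one $\omega$, such that both triples have laws in some $\Pi_k$ and produce the same sequence $y$. The two noises satisfy condition 2 separately, but need not satisfy it jointly.

**LEMMA 2.** *If $\theta=\theta'$ a.s. for every pair of explanations, one estimator is strongly consistent for all parameters and all ψ-admissible noises.*

**Proof.** The set $\Pi_k$ is tight, because each coordinate is tight. Its constraints can be written as

$$E\big[(f-E[f\mid\mathcal G_t])\,g(v_1,\dots,v_t)\big]=0,\qquad E\big[f\min(\psi(v_t),R)\big]\le kEf,$$

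for bounded measurable $f(\omega)\ge0$, bounded continuous $g$, and $R>0$. Since the law of $\omega$ is fixed, these constraints are linear. They also pass to weak limits, because bounded functions of $\omega$ can be approximated in $L^1$ by continuous ones. Thus $\Pi_k$ is convex and weakly compact.

Let $\mathcal Z$ be the set of continuous functions of finitely many $\omega_t,y_t$ with values in a fixed closed ball containing $\Theta_k$. Each $y_t$ is continuous in $(\omega,\theta,v)$, so $E_\pi|Z-\theta|^2$ is continuous in $\pi$. By the minimax theorem, martingale convergence, and density of continuous functions,

$$\inf_{Z\in\mathcal Z}\max_{\pi\in\Pi_k}E_\pi|Z-\theta|^2=\max_{\pi\in\Pi_k}E_\pi\big|\theta-E_\pi[\theta\mid\omega,y]\big|^2 .$$

Draw $(\theta,v)$ and $(\theta',v')$ conditionally independently given $(\omega,y)$. They form a pair of explanations, so the expectation on the right equals $\frac12E|\theta-\theta'|^2=0$.

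Choose $Z_k$ with risk at most $2^{-k}$ on $\Pi_k$, using observations up to time $T_k$, where $T_k$ increases strictly. Use $Z_k$ at times $T_k\le T<T_{k+1}$. Any fixed parameter and admissible noise give a law in $\Pi_k$ for all large $k$. Hence $\sum_k|Z_k-\theta|^2<\infty$ a.s. ∎

**Proof of Theorem 1.** The implications (b)⇒(d) and (c)⇒(d) are immediate.

*(a)⇒(b).* Take a pair of explanations and put $\Delta=\theta-\theta'$. For some constant $D$,

$$|\Delta|\le D,\qquad v'_t=v_t+\Delta^Tx_t .\tag{A.2}$$

Let $S=E[\Delta\Delta^T\mid\omega]$, and let $Q$ be the orthogonal projector onto its range. Then $Q\Delta=\Delta$ a.s. By Lemma 2, it suffices to prove $S=0$.

Suppose the contrary. For some $\sigma>0$, the event $\Omega_0$ on which $S\ne0$ and all its nonzero eigenvalues are at least $\sigma$ has positive probability. With $S^+$ the pseudoinverse, put

$$h=1_{\Omega_0}S^+\Delta,\qquad \bar x_t=1_{\Omega_0}Qx_t .$$

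Then $|h|\le H:=D/\sigma$ and $E[h\Delta^T\mid\omega]=1_{\Omega_0}Q$. We shall prove that $\bar x\in\mathcal A^d$.

First, $\bar x_t$ is uniformly bounded. On $\Omega_0$, any unit vector $e$ in the range of $S$ satisfies

$$P\big((\Delta^Te)^2\ge\sigma/2\mid\omega\big)\ge\sigma/(2D^2).$$

Choose $R$ with $2k/\psi(R)<\sigma/(2D^2)$. By condition 3, the event in the last display meets $\{|v_t|\le R,\ |v'_t|\le R\}$ with positive conditional probability. Taking $e$ along $\bar x_t$ and using (A.2) gives

$$|\bar x_t|\le2R\sqrt{2/\sigma}.\tag{A.3}$$

Next, let $\lambda>0$ and $q_t=\lambda\bar x_t$. On $\Omega_0$ we have $\sin\lambda v'_t=\sin(\lambda v_t+\Delta^Tq_t)$. Expand the sine, multiply by $h$, and condition on $\omega$. Since $E[h\Delta^Tq_t\mid\omega]=q_t$, we obtain $q_t=\Phi_t(q_t)$, where

$$\Phi_t(q)=E\Big[h\Big\{\sin\lambda v'_t-\sin\lambda v_t\cos\Delta^Tq+(1-\cos\lambda v_t)\sin\Delta^Tq+\Delta^Tq-\sin\Delta^Tq\Big\}\,\Big|\,\omega\Big].\tag{A.4}$$

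For any sufficiently large $R'$, the conditional second moments of $\sin\lambda v'_t$, $\sin\lambda v_t$, and $1-\cos\lambda v_t$ are at most $\lambda^2R'^2+4k/\psi(R')$. They are therefore bounded by a constant $\varepsilon(\lambda)^2$ that tends to zero with $\lambda$.

Expand each component of (A.4) in powers of the coordinates of $q$. The power $(\Delta^Tq)^j$ is a sum of $d^j$ monomials with coefficients bounded by $D^j$. By (A.1), the coefficient sequences in the expansion belong to $\mathcal A$. The sum of their norms in degree $j$ is at most the coefficient of $\rho^j$ in

$$m(\rho)=H\big[\varepsilon(\lambda)(1+e^{dD\rho})+\sinh(dD\rho)-dD\rho\big].$$

The part not containing $\varepsilon(\lambda)$ is $O(\rho^3)$. We can thus choose first $\rho>0$ and then $\lambda>0$ so that

$$m(\rho)\le\rho,\qquad m'(\rho)\le1/2,\qquad |q_t|\le\rho\ \text{ for all }t,$$

the last inequality following from (A.3).

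Give $\mathcal A^d$ the maximum norm. The power series $\Phi$ maps its closed ball of radius $\rho$ into itself and is a contraction, so it has a fixed point $q^*$ there. The same bounds show that, for almost every $\omega$ and every $t$, the map $\Phi_t$ is a contraction of $[-\rho,\rho]^d$. Both $q_t^*$ and $q_t$ are fixed points of this map, and hence they coincide.

Thus $\bar x\in\mathcal A^d$, and every column of $1_{\Omega_0}Q$ is a hidden direction. At least one column is nonzero with positive probability, contrary to (a).

*(a)⇒(c).* Let $K$ be the set of a.s. positive semidefinite random kernels $\Gamma_{st}$ such that $\Gamma_{tt}\le1$ and $\Gamma_{st}$ is $\mathcal G_{\max(s,t)}$-measurable. This set is convex and compact in the product of the weak-* topologies of $L^\infty$. Let $\mathcal Z$ consist of all finite arrays $Z_1,\dots,Z_T$ of $\mathcal H_T$-measurable variables for which $(1+|x_t|)Z_t$ is bounded, extended by zeros. For a coordinate vector $f\in\mathbb R^d$, put

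$$L(Z,\Gamma)=E\Big|f-\sum Z_tx_t\Big|^2+E\sum_{s,t}Z_sZ_t\Gamma_{st}.$$

Fix $\Gamma$. As in Lemma 1, $\Gamma_{st}=\langle a_s,a_t\rangle$ with $\mathcal G_t$-measurable $a_t$. Hence $\inf_ZL$ is the squared distance in $L^2(\omega;\mathbb R^d\oplus\ell_2)$ from $(f,0)$ to the subspace $\{\sum Z_t(x_t,-a_t)\}$.

Let $(c,\xi)$ be the component of $(f,0)$ orthogonal to this subspace. Testing orthogonality with $Z_t=1_G/(1+|x_t|)$, $G\in\bigcup_T\mathcal H_T$, gives $c^Tx_t=\langle a_t,\xi\rangle$ a.s. By (a), $c=0$. The squared distance, which equals $Ef^Tc$, is therefore zero.

The minimax theorem now gives arrays $Z^k$ with $\max_KL(Z^k,\Gamma)\le2^{-k}$. For a square-admissible noise, the kernel $E[v_sv_t\mid\omega]/C$ lies in $K$, so

$$E\Big(\sum Z_t^ky_t-f^T\theta\Big)^2\le2(|\theta|^2+C)2^{-k}.$$

Using these estimates in succession for each coordinate, as in Lemma 2, proves (c).

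*(d)⇒(a).* Let $c^Tx_t=\langle a_t,\xi\rangle$. Take $v_t=\sum_ja_{tj}g_j$, where the $g_j$ are independent standard normal variables independent of $\omega$. This noise is square-admissible. Let $P_{\theta,\omega}$ be the conditional law of $y$. Replacing $\theta$ by $\theta+c(\omega)$ has the same effect as replacing $g$ by $g+\xi(\omega)$. Thus, for almost every $\omega$, the laws $P_{\theta,\omega}$ and $P_{\theta+c(\omega),\omega}$ are equivalent for all $\theta$.

Take an estimator as in (d), and give $\theta$ an independent standard normal distribution. The estimation error tends to zero in probability, and hence a.s. along a subsequence. By Fubini's theorem, for almost every $\omega$ this subsequence converges $P_{\theta,\omega}$-a.s. to $\theta$ for all $\theta$ in a set of full Lebesgue measure. That set contains a pair $\theta,\ \theta+c(\omega)$. Equivalence of their laws forces $c(\omega)=0$. ∎

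**Proof of Theorem 2.** *Suppose (5) holds*, and let $cx_t=\langle a_t,\xi\rangle$. If $\sum\delta_t^2=\infty$, then $x_t$ is a.s. unbounded, so $c=0$. We may therefore assume $V=\sum\delta_t^2<\infty$, which implies $r_t\to\infty$.

Let $n_k$ be the largest power of two not exceeding $r_{2^k}$. Divide $(2^k,2^{k+1}]$ into blocks of length $n_k$. On a block $I=(t_0,t_0+n]$, every $a_t$ is $\mathcal H_{t_0}$-measurable. Define

$$Z_t=\sum_{s\in I,\ s\ne t}\frac{w_s}{t-s},\qquad U_I=\sum_{t\in I}Z_ta_t,\qquad X_I=\sum_{t\in I}Z_tx_t .$$

By Hilbert's inequality, the matrix $J$ with off-diagonal entries $1/(t-s)$ and zero diagonal has norm at most $\pi$. Consequently $E[U_I\mid\mathcal H_{t_0}]=0$ and $E\|U_I\|^2\le\pi^2n$. Also,

$$\mu_I:=E[X_I\mid\mathcal H_{t_0}]=\sum_{s<t;\ s,t\in I}\frac{\delta_s}{t-s}\ge\tfrac12\delta_{2^{k+1}}\,n\ln n .$$

Write $X_I=x_{t_0}\sum Z_t+w^TJ^TGw$, where $w=(w_s)_{s\in I}$ and $G_{ts}=\delta_s1_{s\le t}$. The first term has second moment at most $\pi^2nV$. The second has variance at most $2\|J^TG\|_F^2\le2\pi^2nV$. The two are uncorrelated, so $E(X_I-\mu_I)^2\le3\pi^2nV$.

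Sum over the first $N$ blocks with weights $\mu_I/|I|$, and put $\Sigma_N=\sum\mu_I^2/|I|$. Orthogonality of martingale differences gives

$$\sum\frac{\mu_I}{|I|}U_I=O_P(\Sigma_N^{1/2}),\qquad\sum\frac{\mu_I}{|I|}X_I=\Sigma_N+O_P(\Sigma_N^{1/2}).$$

The $k$th dyadic range contributes at least $2^{k-2}\delta_{2^{k+1}}^2\ln^2n_k$ to $\Sigma_N$. For $t\in(2^{k+1},2^{k+2}]$ we have $\delta_t\le\delta_{2^{k+1}}$ and $r_t<8n_k$. Hence (5) implies $\Sigma_N\to\infty$. Since $cX_I=\langle U_I,\xi\rangle$, it follows that $c=0$.

*Suppose the series in (5) converges.* Then $x_t$ converges a.s. For each $t$, let $2^j$ be the least power of two with $2^j\ge r_t$, and let $t'$ be its largest multiple not exceeding $t-r_t$. The sequence $x_{t'}$ is $\mathcal G_t$-adapted and a.s. bounded, so it is maskable.

The binary expansion of $t-t'<2^{j+1}$ splits $(t',t]$ into at most $j+1$ dyadic intervals of decreasing lengths. The right endpoint $e(I)$ of each is at least $t/2$, so $r_t\le2r_{e(I)}$. Therefore

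$$|I|\le4r_{e(I)},\qquad j+1\le L_I:=\log_2(8r_{e(I)}).$$

For each dyadic interval $I$ not starting at zero and satisfying $|I|\le4r_{e(I)}$, put $\xi_I=L_I^{1/2}\sum_{s\in I}\delta_sw_s$. Give $a_t$ the coordinate $L_I^{-1/2}$ at each such interval used for $t$, and zero elsewhere. Then $\|a_t\|\le1$. For $s\in I$ we have $e(I)\le2s$. Thus $s$ belongs to at most $\log_2(16r_s)$ of these intervals, each with $L_I\le\log_2(16r_s)$, and

$$E\|\xi\|^2\le\sum_s\delta_s^2\log_2^2(16r_s)<\infty .$$

For each $t$ there remains at most one interval $(0,2^i]$, with $2^i\le4r_{2^i}$, contributing $x_{2^i}$. If only finitely many $i$ occur, this contribution is maskable. Otherwise $r_s\ge s/8$ for all $s$, since $r_{2^i}/2^i$ is nonincreasing. In that case write

$$x_{2^i}=\sum_{l=0}^i\frac{\xi'_l}{l+1},\qquad \xi'_l=(l+1)(x_{2^l}-x_{2^{l-1}}),\qquad x_{1/2}:=0 .$$

The coefficient vectors are bounded in $\ell_2$, and $E\|\xi'\|^2<\infty$ because $\sum\delta_s^2\ln^2(1+s)<\infty$. Hence $x_t$ is maskable, and $c=1$ is hidden. ∎

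**Proof of Theorem 3.** Equations (6) give

$$\chi y=Bw+\alpha v,\qquad\chi u=Aw+\beta v .\tag{A.5}$$

Two explanations share $w$ and $y$, and therefore share $u$. Substituting (A.5) into $v'=A'y-B'u$ yields

$$\Delta^Tx_t=\chi(z)v'_t-\chi'(z)v_t,\qquad\Delta=M_\tau(\tau'-\tau),$$

where $\chi'=A'\alpha-B'\beta$. Multiply by a coordinate of $\Delta$ and condition on $\omega$. The vector $\Delta$ and the coefficients of $\chi,\chi'$ are bounded. By (A.1), the right side becomes a finite sum of delayed maskable sequences. Thus the columns of $E[\Delta\Delta^T\mid\omega]$ are hidden directions. If all hidden directions vanish, then $\Delta=0$ and $\tau=\tau'$. Lemma 2 proves the first assertion.

For the second, let $s_t=c^Tx_t=\langle a_t,\xi\rangle$ with $P(c\ne0)>0$. Inside the given neighborhood choose a ball $U\subset\mathcal T$ about $\tau_0$, and choose $\rho<1$, so that no $\chi$ with $\tau\in U$ vanishes in $|z|\le1/\rho$. With independent standard normal sequences $g^0,g^1,\dots$, independent of $\omega$, put

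$$\eta_t=\sum_{j=0}^{t-1}\rho^j\sum_ia_{t-j,i}\,g_i^j .$$

Its conditional variance is at most $(1-\rho^2)^{-1}$. Assign to $\tau$ the square-admissible noise $v=\chi\eta$. By (A.5), $y=(B/\chi)w+\alpha\eta$.

Fix $\omega$, and suppose $\tau'=\tau+\epsilon M_\tau^{-1}c(\omega)$ also lies in $U$. Then

$$\Big(\frac B\chi-\frac{B'}{\chi'}\Big)w=\alpha\,\frac{A'B-AB'}{\chi\chi'}\,w=\epsilon\,\alpha\,\frac{s}{\chi\chi'} .$$

The coefficients in $1/(\chi\chi')=\sum f_jz^j$ satisfy $\sum f_j^2\rho^{-2j}<\infty$. The displayed difference is thus produced by shifting each $g^j$ by $\epsilon f_j\rho^{-j}\xi$, which is a square-summable shift. The conditional laws of the observations under $\tau$ and $\tau'$ are equivalent.

Suppose a consistent estimator exists. Repeat the argument of (d)⇒(a) with $\tau$ uniform on $U$. For almost every $\omega$, one subsequence converges conditionally a.s. to $\tau$ for almost every $\tau\in U$. Fix such an $\omega$ with $c(\omega)\ne0$. For small $\epsilon\ne0$, the map $\tau\mapsto\tau'$ is a diffeomorphism of a smaller ball onto a subset of $U$. Hence some pair $\tau\ne\tau'$ lies in this set of full measure. This contradicts equivalence of their laws. ∎

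**Proof of Theorem 4.** Work with the two-sided extension of $w$. The zero initial conditions change only finitely many $x_t$, so they do not affect maskability or the limits below. Let $c^Tx_t=\langle a_t,\xi\rangle$. The vectors $a_t$ are now deterministic.

Suppose $F$ has a nonzero continuous part. Let $\eta_t$ be the corresponding orthogonal component of $w_t$, and put $R(k)=E\eta_t\eta_{t-k}$. Wiener's lemma gives $T^{-1}\sum_{k\le T}|R(k)|\to0$. Hence

$$E\Big\|\frac1T\sum_{t\le T}\eta_{t-i}a_t\Big\|^2\le\frac1{T^2}\sum_{s,t\le T}|R(s-t)|\to0 .$$

By the ergodic theorem, $T^{-1}\sum_{t\le T}\eta_{t-i}w_{t-j}\to R(i-j)$. Therefore $\sum_jR(i-j)c_j=0$ for $i=1,\dots,n$. This Toeplitz matrix is positive definite, because the continuous part has infinite support. Thus $c=0$.

Now let $F$ be purely atomic. Then $w_t=\sum_jW_j\zeta_j^{-t}$ in $L^2$, where the variables $W_j=\lim T^{-1}\sum_{t\le T}\zeta_j^tw_t$ are orthogonal. Ergodicity gives $|W_j|^2=F_j$ a.s. Write $c(z)=c_1z+\dots+c_nz^n$, and define the nonrandom subspace

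$$N=\Big\{b\in\mathbb R^n:\ \sum_j|b(\zeta_j)|\sqrt{F_j}<\infty\Big\}.$$

Condition (8) says that $N\ne\{0\}$.

Along one subsequence, each average $T^{-1}\sum_{t\le T}\zeta_j^ta_t$ converges weakly to a vector $\hat a_j$ in complex $\ell_2$. Any finite family of the normalized harmonics is asymptotically orthonormal, so $\sum_j\|\hat a_j\|^2\le1$. Averaging $c^Tx_t=\langle a_t,\xi\rangle$ gives $c(\zeta_j)W_j=\langle\hat a_j,\xi\rangle$, with the pairing extended bilinearly.

Let $K\subset\mathbb R^n$ be the convex set of finite sums

$$f=\operatorname{Re}\sum_j\phi_j\sqrt{F_j}\,(\zeta_j,\dots,\zeta_j^n)^T,\qquad|\phi_j|\le1 .$$

For such an $f$,

$$f^Tc=\operatorname{Re}\Big\langle\sum_j\phi_j\frac{\overline W_j}{\sqrt{F_j}}\,\hat a_j,\ \xi\Big\rangle .$$

By orthogonality of the $W_j$, the first vector in the pairing has mean squared norm at most 1. Thus $E\big[|f^Tc|/(1+\|\xi\|)\big]\le1$, and Fatou's lemma extends this bound to the closure of $K$.

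The support function of $K$ at $b$ is $\sum_j|b(\zeta_j)|\sqrt{F_j}$. It is nonnegative on $N$ and infinite off $N$, so the closure of $K$ contains $N^\perp$. Applying the bound to arbitrarily large multiples of a basis of $N^\perp$ shows that $c\in N$ a.s. In particular, $N=\{0\}$ excludes nonzero hidden directions.

Conversely, let $b\in N$ and $\kappa_j=|b(\zeta_j)|\sqrt{F_j}$. Then

$$b(z)w_t=\sum_{j:\ \kappa_j>0}\big(\kappa_j^{1/2}\zeta_j^{-t}\big)\big(\kappa_j^{-1/2}b(\zeta_j)W_j\big).$$

Both factors have squared $\ell_2$ norm $\sum\kappa_j<\infty$, and the first is deterministic. Separating real and imaginary parts and rescaling gives (2). Every vector of $N$ is therefore hidden. ∎

## LITERATURE CITED

1. T. L. Lai, H. Robbins, and C. Z. Wei, "Strong consistency of least squares estimates in multiple regression," Proc. Nat. Acad. Sci. USA, **75**, 3034–3036 (1978).
2. L. Ljung, System Identification: Theory for the User, 2nd ed., Prentice Hall (1999).
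3. A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design for set-membership identification: from prior knowledge to universal inputs," arXiv:2607.00844 (2026).
4. O. N. Granichin, "Procedure of stochastic approximation with disturbances at the input," Autom. Remote Control, **53**, No. 2, 232–237 (1992).
5. A. V. Goldenshluger and B. T. Polyak, "Estimation of regression parameters with arbitrary noise," Math. Methods Statist., **2**, No. 1, 18–29 (1993).
6. O. N. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," IEEE Trans. Automat. Control, **49**, No. 10, 1830–1835 (2004).
7. M. Simchowitz, R. Boczar, and B. Recht, "Learning linear dynamical systems with semi-parametric least squares," Proc. Conference on Learning Theory (2019).
8. E. Hazan, S. M. Kakade, and K. Singh, "The nonstochastic control problem," arXiv:1911.12178 (2019).
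9. L. A. Shepp, "Distinguishing a sequence of random variables from a translate of itself," Ann. Math. Statist., **36**, 1107–1112 (1965).
10. C. Kraft, "Some conditions for consistency and uniform consistency of statistical procedures," Univ. California Publ. Statist., **2**, 125–142 (1955).
11. S. Verdú and H. V. Poor, "On minimax robustness: a general approach and applications," IEEE Trans. Inform. Theory, **30**, 328–340 (1984).
12. G. Pisier, Similarity Problems and Completely Bounded Maps, 2nd ed., Lecture Notes in Math., Vol. 1618, Springer (2001).
13. B. S. Kashin and A. A. Saakyan, Orthogonal Series, Amer. Math. Soc. (1989).
14. K. Fan, "Minimax theorems," Proc. Nat. Acad. Sci. USA, **39**, 42–47 (1953).
15. S. Kakutani, "On equivalence of infinite product measures," Ann. of Math., **49**, 214–224 (1948).
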